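\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rg}{R_{\mathrm{gen}}}
\newcommand{\Rc}{R_{\mathrm{count}}}
\newcommand{\Rt}{R_{\mathrm{tree}}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Broadcasting on Random Recursive Trees:\\ Reconstruction from the Genealogy of a Poll}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color spreads from the root of a random recursive tree with $N$ vertices and is flipped along each edge with probability $0<q<\frac12$. We ask how many random vertices must be polled to estimate the root color if one learns only their colors and their genealogy, that is, the tree they span, without root or edge lengths. We answer this for all very simple increasing and shape exchangeable trees. Let $f$ be the threshold of the majority estimator found by Althaus, Hartung and Steiner. If $q(1-q)<f$, the critical poll size is, up to constant factors, $N^{q/(f+q^2)}$ for $q\le f$ and $N^{f/(2f-q(1-q))}$ for $q\ge f$. Polls of larger order achieve an error probability $O(q)$. If $q(1-q)\ge f$, no poll of sublinear size beats a random guess asymptotically.
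\end{abstract}

\section{Introduction}

When a message has spread through a growing network, the majority estimator guesses its original content by asking every vertex. For two classes of growing trees, Althaus, Hartung and Steiner~\cite{AHS} showed that this works for small noise and fails beyond an explicit threshold. In a large network one would ask only a random sample. One may also be able to find out how the respondents are related, for instance which of their lines of transmission merge first, without learning how many intermediaries lie on these lines. In this article we determine what such a genealogy is worth.

We use the tree models of~\cite{AHS}. The tree $T_1$ consists of the root $1$, and $T_{n+1}$ arises from $T_n$ by attaching vertex $n+1$ to a vertex chosen with probability proportional to its weight. Write $\deg(v)$ for the current degree of $v$ and $\deg^+(v)$ for its current number of children.

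\begin{definition}[Tree Models]
In a \emph{very simple increasing (v.s.i.) tree}, $v$ has weight $\alpha\deg^+(v)+1$, where $\alpha\in\{-\frac12,-\frac13,\dots\}\cup[0,\infty)$. In a \emph{shape exchangeable (s.e.) tree}, $v$ has weight $\alpha\deg(v)+1$, where $\alpha\in\{-\frac13,-\frac14,\dots\}\cup[0,\infty)$.
\end{definition}

These models contain uniform attachment ($\alpha=0$), linear preferential attachment ($\alpha>0$) and uniform growth inside a $d$-ary or $d$-regular tree ($\alpha<0$).

\begin{definition}[Broadcasting Process]
The root has a uniform color $B_1\in\{-1,1\}$. Any other vertex $v$ has the color $B_v$ of its parent with probability $1-q$ and the opposite color otherwise. The flips are independent of each other, of $B_1$ and of the tree. Throughout, $0<q<\frac12$.
\end{definition}

\begin{definition}[Poll and Genealogy]
Let $1\le m\le N$. A \emph{poll of size $m$} is a set $S$ containing each vertex of $T_N$ with probability $\eps=m/N$, independently of everything else. Take the smallest subtree of $T_N$ containing $S$ and suppress its unpolled vertices of degree two. The resulting tree $G$ is the \emph{genealogy} of the poll. It has no root, no vertex labels and no edge lengths, and only the vertices of $S$ show their colors.
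\end{definition}

Let $\Rg(N,m)$ be the smallest error probability of an estimator of $B_1$ that observes $G$ and knows the parameters. For comparison, define $\Rc(N,m)$ for an observer who sees only the number of polled vertices of each color. Define $\Rt(N,m)$ for an observer who sees the entire unlabeled tree $T_N$, with the colors of $S$. Then $\Rt\le\Rg\le\Rc\le\frac12$. All three are nonincreasing in $m$, since an observer can thin the poll. Our results are expressed through
\[
f=f(\alpha)=\begin{cases}\frac{\alpha+1}{4}&\text{for v.s.i. trees,}\\[2pt] \frac{2\alpha+1}{4(\alpha+1)}&\text{for s.e. trees.}\end{cases}
\]
By~\cite{AHS}, the majority of all $N$ colors has limiting error $\frac12$ when $q\ge f$.

\paragraph{Related results}
Root color reconstruction on random recursive trees was introduced by Addario-Berry, Devroye, Lugosi and Velona~\cite{ADLV}. They observe the whole tree with the colors of all vertices or of all leaves, and obtain error bounds linear in $q$ for uniform and preferential attachment. For the majority estimator in both of our classes, the bound $O(\sqrt q)$ of~\cite{AHS} was improved to $O(q)$ by Kardas, Shneer and Wachtel~\cite{KSW}. Limit laws for the colorings are given in~\cite{DHW}, and shape exchangeability is due to~\cite{CX}. The reconstruction results in these works use a number of colors of order $N$.

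On a known rooted tree, reconstruction is governed by sums of squared correlations with the root~\cite{BRZ,EKPS}. We use this principle, as well as the depth-weighted votes of~\cite{EKPS}. Reconstruction from counts and from very noisy observations is studied in~\cite{MP,JM}. Genealogies are the usual data in phylogenetics. On Yule trees with mutations along the branches, majority already attains the threshold of an observer who knows the tree and its branch lengths~\cite{GS,MS}. Trait changes at branching events, as in our model, are considered in~\cite{Bar}. We are not aware of an earlier reconstruction threshold for the genealogy of a sparse sample of a recursive tree.

\paragraph{Outline of the article}
Section~\ref{sec:results} contains our results and some facts about the trees and about error probabilities. We prove the two theorems in Sections~\ref{sec:threshold} and~\ref{sec:error}, and treat the two comparison observers in Section~\ref{sec:compare}.

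\section{Results and preliminaries}\label{sec:results}

\subsection{Main results}

For $q(1-q)<f$, which always holds if $\alpha\ge0$, set
\[
\gamma=\begin{cases}\dfrac{q}{f+q^2}&\text{if }q\le f,\\[9pt] \dfrac{f}{2f-q(1-q)}&\text{if }q\ge f.\end{cases}
\]
All limits are taken as $N\to\infty$, with $\alpha$ and $q$ fixed and $m=m(N)$.

\begin{theorem}\label{thm:threshold}
Consider v.s.i. or s.e. trees and let $0<q<\frac12$. If $q(1-q)<f$, then
\[
\Rg(N,m)\to\tfrac12\quad\Longleftrightarrow\quad m/N^\gamma\to0 .
\]
If $q(1-q)\ge f$ and $m/N\to0$, then $\Rt(N,m)\to\frac12$, and hence $\Rg(N,m)\to\frac12$.
\end{theorem}

\begin{theorem}\label{thm:error}
For both models and each allowed $\alpha$ there is $c_\alpha<\infty$ such that, whenever $0<q<\frac12$, $q(1-q)<f$ and $m/N^\gamma\to\infty$,
\[
\limsup_{N\to\infty}\Rg(N,m)\le c_\alpha q .
\]
If $\alpha\ge0$, the left side is at most the limiting probability that the centroid of $T_N$ and the root differ in color. For v.s.i. trees with $\alpha\ge0$ one can take $c_\alpha=1/(1+\alpha)$.
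\end{theorem}

The other two observers can be handled by standard arguments. We record their thresholds to place Theorem~\ref{thm:threshold} between them.

\begin{proposition}\label{prop:compare}
Let $0<q<\frac12$. In both models:
\begin{enumerate}
\item If $q<f$, then $\Rc(N,m)\to\frac12$ if and only if $m/N^{q/f}\to0$.
\item If $q(1-q)<f$, then $\Rt(N,m)\to\frac12$ if and only if $m/N^{q(1-q)/f}\to0$.
\end{enumerate}
\end{proposition}

\subsection{Discussion of our results}

Whenever $q(1-q)<f$, we have
\[
q(1-q)/f<\gamma<\min(1,q/f).
\]
Thus the genealogy saves a power of $N$, and the suppressed vertices cost a power of $N$. For uniform attachment with $q=\frac14$, the majority of all vertices is useless. A poll of size $N^{4/5}$ with its genealogy is informative, and no poll of smaller order is. With the whole tree, size $N^{3/4}$ would suffice.

If $f<\frac12$, the exponent $\gamma$ has a corner at $q=f$, so the majority threshold remains visible to an observer who can beat it. The heuristic reason is as follows. The branch points of $G$ are roughly the first $m$ vertices of the tree, and their squared correlations with the root add up to about $m^{1-q(1-q)/f}$. Such a vertex can be seen in two ways. It may have a polled descendant, whose color has squared correlation about $\eps^{q/f}$ with its own. Or it may be polled itself, which has probability $\eps$. Balancing $m^{1-q(1-q)/f}\max(\eps^{q/f},\eps)$ against $1$ gives $m=N^\gamma$. Accordingly, for $q>f$ our estimator only counts the rare respondents who are ancestors of other respondents.

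Theorem~\ref{thm:error} shows that the linear error bound of~\cite{ADLV,KSW} survives when only $N^{O(q)}$ vertices are polled. For uniform attachment it gives the bound $q$, which~\cite{ADLV} obtain from the entire colored tree. We do not treat $q\ge\frac12$, since our estimators rely on positive correlations.

\subsection{A common description of both tree models}

After division by a constant, each vertex $v\ne1$ has weight $1+a\deg^+(v)$ and the root has weight $w+a\deg^+(1)$, where
\[
(a,w)=(\alpha,1)\ \text{ for v.s.i. trees},\qquad (a,w)=\big(\tfrac{\alpha}{1+\alpha},\tfrac1{1+\alpha}\big)\ \text{ for s.e. trees}.
\]
Either $a\ge0$, or $a=-1/d$ with an integer $d\ge2$. We call a tree grown with parameters $(a,1)$ a \emph{standard tree}. Set
\[
\theta=1-2q,\qquad b=\frac1{1+a}=\frac1{4f},\qquad \lambda(z)=b(a+z)=1-b(1-z),
\]
\[
\rho=\lambda(\theta)=1-\frac q{2f},\qquad \sigma=\lambda(\theta^2)=1-\frac{q(1-q)}f,\qquad \kappa=\min(2-2\rho,1).
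\]
If $q(1-q)<f$, then $0<\sigma<\rho<1$ and $\gamma=\kappa/(\sigma+\kappa)$, so
\begin{equation}\label{eq:snr}
m^\sigma\eps^\kappa=(m/N^\gamma)^{\sigma+\kappa}.
\end{equation}
The total weight at time $n$ is $W_n=w+(n-1)/b$. We write $|v|$ for the depth of $v$, $n_v$ for the size of its subtree in $T_N$, and $J_v$ for the number of polled vertices in this subtree. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the model, $\alpha$ and $q$.

\begin{lemma}\label{lem:depth}
Fix $z\in(0,1]$ with $\lambda(z)>0$, and any root weight $w>0$ (a multiple of $1/d$ if $a=-1/d$). Then $\E z^{|n|}\asymp n^{\lambda(z)-1}$, and hence $\E\sum_{v\le n}z^{|v|}\asymp n^{\lambda(z)}$.
\end{lemma}

\begin{proof}
Let $Y_n$ be the sum over $v\le n$ of $z^{|v|}$ times the weight of $v$ in $T_n$. An attachment to $v$ increases it by $(a+z)z^{|v|}$. Therefore $\E Y_{n+1}=(1+(a+z)/W_n)\E Y_n$, which gives $\E Y_n\asymp n^{\lambda(z)}$. Finally, $\E z^{|n+1|}=z\,\E Y_n/W_n$.
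\end{proof}

\begin{lemma}\label{lem:sizes}
For $x\ge2$, $n_x/N$ converges a.s. to a Beta$(b,b(W_x-1))$ variable $\omega_x$, and $\E n_x^2\le C(N/x)^2$ with $C$ independent of $q$. Siblings a.s. have different limits. If $\delta m\ge2$ and $K\ge1$, then
\begin{equation}\label{eq:tail}
\sum_{x>K}\big(\P(n_x\ge\delta N)+\P(J_x\ge\delta m)\big)\le \frac{C}{\delta^2K}.
\end{equation}
\end{lemma}

\begin{proof}
The weight $V_n$ of the subtree of $x$ and the remaining weight form a P\'olya urn with increments $1/b$, started from $(1,W_x-1)$. This gives the limit. The second moment bound holds because $V_n(V_n+1/b)/(W_n(W_n+1/b))$ is a martingale. For two siblings, the ratio $\omega_x/(\omega_x+\omega_y)$ is likewise Beta distributed given the tree at the arrival of the younger one. Markov's inequality and $\E J_x(J_x-1)\le\eps^2\E n_x^2$ give~\eqref{eq:tail}.
\end{proof}

The weight of a subtree depends only on its size. This gives the \emph{branching property}: given the vertex sets of the subtrees of the children of a vertex, these subtrees are independent standard trees. Their sizes are those of a Chinese restaurant process~\cite{Pit}, from which we need two formulas. Let $(x)_j=x(x+1)\cdots(x+j-1)$ and $h_n=(b)_{n-1}/(n-1)!\asymp n^{b-1}$.

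\begin{lemma}\label{lem:crp}
In a standard tree of size $n$, the expected number of children of the root with subtree size $k<n$ is
\[
e(n,k)=\frac{b\,h_k}{k\,h_n}.
\]
If $\varphi\ge0$ is nondecreasing and $y,y'$ range over the children of the root, then
\begin{equation}\label{eq:pairs}
\E\sum_{y\ne y'}\varphi(n_y)\varphi(n_{y'})\lesssim\Big(\varphi(n)+\sum_{k<n}e(n,k)\varphi(k)\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Multiply all weights by $b$. A subtree of size $j$ then has weight $j-1+b$, and the root with $i$ children has weight $b+i(1-b)$. Multiplying attachment probabilities, a given $k$-subset of $\{2,\dots,n\}$ is the subtree of a child with probability $(b)_{k-1}(n-1-k)!/(b+1)_{n-2}$. Summing over subsets gives $e(n,k)$.

If $a<0$, the root has at most $d$ children and~\eqref{eq:pairs} is immediate. If $a\ge0$, two given disjoint sets of sizes $k,l$ are both such subtrees with probability $(b)_{k-1}(b)_{l-1}(2-b)_j/(b+1)_{n-2}$, where $j=n-1-k-l$. So the expected number of ordered pairs with these sizes is
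\[
e(n,k)\,\frac{h_l}{l}\,\frac{(2-b)_j}{j!}\lesssim e(n,k)\,e(n,l),
\]
since $b\le1$ implies $(2-b)_j/j!\lesssim n^{1-b}$.
\end{proof}

\subsection{Two bounds on error probabilities}

The first bound is the subadditivity principle behind the upper bound of~\cite{EKPS}; see also~\cite{AB}. We include the short proof.

\begin{lemma}\label{lem:info}
Consider broadcasting on a known finite rooted tree, with flip probability $(1-\theta_e)/2$ on edge $e$. The optimal error $R$ given the colors of a known set $A$ satisfies
\[
(1-2R)^2\le\sum_{u\in A}\ \prod_{e\text{ between the root and }u}\theta_e^2 .
\]
\end{lemma}

\begin{proof}
If $\xi$ is the posterior mean of the root color, then $1-2R=\E|\xi|$, so it suffices to bound $\E\xi^2$. We induct from the leaves. An observed vertex has $\xi^2=1$, and passing up an edge multiplies $\xi$ by $\theta_e$.

Now take two observations that are independent given the color of a vertex, with posterior means $\xi,\xi'$. Their joint law has density $1+\xi\xi'$ with respect to the product of their laws, and the joint posterior mean is $(\xi+\xi')/(1+\xi\xi')$. Its second moment is therefore the mean of $(\xi+\xi')^2/(1+\xi\xi')$ under the product law. The law of $\xi'$ is symmetric, and averaging over its sign gives
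\[
\frac{\xi^2+\xi'^2-2\xi^2\xi'^2}{1-\xi^2\xi'^2}\le\xi^2+\xi'^2 ,
\]
with the left side read as $1$ if $|\xi\xi'|=1$. So second moments are subadditive.
\end{proof}

The second bound lets us analyze a vote on an event that the observer cannot recognize, such as having guessed the direction of the root correctly.

\begin{lemma}\label{lem:clip}
Suppose an observer can compute $\widetilde X=\sum_{u\in S}c_uB_u$, where the $c_u\ge0$ are determined by $T_N$, $S$ and auxiliary randomness independent of the colors. Let $E$ be an event determined by the same data. Put $\mu=\E[B_1\widetilde X;E]$ and $\nu=\E[\widetilde X^2;E]$. If $\mu>0$, the optimal error of this observer satisfies $1-2R\ge\mu^2/(8\nu)$.
\end{lemma}

\begin{proof}
We use the random cluster representation, as in~\cite{ADLV}. Keep each edge with probability $\theta$, and give independent uniform colors to the resulting clusters. Then $B_1\widetilde X=U+V$, where $U\ge0$ comes from the root cluster and $V$ is symmetric given the clusters and the $c_u$. In particular $\E[U;E]=\mu$ and $\E[U^2+V^2;E]=\nu$.

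Let $\ell=2\nu/\mu$ and $\phi(x)=\max(-2\ell,\min(x,2\ell))$. Since $\phi$ is odd and nondecreasing,
\[
\E[B_1\phi(\widetilde X)]=\E[\phi(U+V)-\phi(V)]\ge\E[U;E,\ U^2+V^2\le\ell^2]\ge\mu-\frac\nu\ell=\frac\mu2 .
\]
Guessing $+1$ with probability $\frac12+\phi(\widetilde X)/(4\ell)$ gives $1-2R\ge\mu/(4\ell)$.
\end{proof}

\section{Proving Theorem~\ref{thm:threshold}}\label{sec:threshold}

The impossibility half of the theorem is the following estimate.

\begin{lemma}\label{lem:upper}
If $\sigma>0$, then $(1-2\Rg(N,m))^2\lesssim m^\sigma\eps^\kappa$ for all $1\le m\le N$.
\end{lemma}

For the other half we use a weighted vote.

\begin{definition}\label{def:vote}
Consider a rooted tree with a poll. A vertex is \emph{visible} if it is polled, or if at least two of its children have polled vertices in their subtrees. If $q\le f$, every polled vertex is a \emph{voter}. If $q>f$, the voters are the polled vertices with at least two polled proper descendants. Let $g(u)$ be the number of visible proper ancestors of $u$, and set
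\[
X=\sum_{u\text{ voter}}\theta^{g(u)}B_u .
\]
We write $X_v$ for this vote computed within the subtree of $v$. For a standard tree of size $n$, polled with probability $\eps$, let $M(n)=\E[B_1X]$ and $Q(n)=\E[X^2]$.
\end{definition}

Suppose there are polled vertices both inside and outside the subtree of $v$ in $T_N$. Then the visible vertices of this subtree form one side of an edge of $G$. If this side is rooted at its endpoint of the edge, then $g(u)$ is the depth of $u$ in it. So $X_v$ can be computed from $G$ once this oriented edge is known.

\begin{lemma}\label{lem:moments}
Let $\sigma>0$. Uniformly in $\eps\le\frac14$ and $n\ge1/\eps$,
\[
M(n)\asymp(\eps n)^\sigma\cdot\begin{cases}\eps^{1-\rho}&\text{if }q\le f,\\ \eps&\text{if }q>f,\end{cases}
\qquad\qquad
\frac{Q(n)}{M(n)^2}\lesssim1+\frac1{(\eps n)^\sigma\eps^\kappa}.
\]
Moreover, $M(n')/M(n)\to1$ whenever $\eps n\to\infty$ and $n'/n\to1$.
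\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\sigma>0$. If $m/N^\gamma\to0$, then $\Rg\to\frac12$ by Lemma~\ref{lem:upper} and~\eqref{eq:snr}. Otherwise, after passing to a subsequence and thinning, we may assume $m=\delta N^\gamma$ with a fixed $\delta>0$. Then $m\to\infty$ and $\eps\to0$. In the rest of this case, constants may depend on $\delta$.

Call an edge of $G$ \emph{balanced} if each side contains at least $m/4$ polled vertices. The observer picks a balanced edge and one of its sides uniformly at random, roots this side at its endpoint of the edge, and computes its vote $\widetilde X$. If there is no balanced edge, $\widetilde X=0$.

The number $K$ of balanced edges is at most $\#\{x\ge2:J_x\ge m/4\}$, so $\E K\le C$ by~\eqref{eq:tail}. Let $E_0=\{N/3\le n_2\le2N/3\}$. Its probability is bounded away from zero by Lemma~\ref{lem:sizes}. The branching property, Lemma~\ref{lem:moments} and~\eqref{eq:snr} give
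\[
\E[B_1X_2;E_0]=\theta\,\E[M(n_2);E_0]\gtrsim M(N),\qquad \E[X_2^2;E_0]\lesssim M(N)^2 .
\]
Let $E_1$ be the event that $K\le K_0$ and that both sides of the edge $\{1,2\}$ of $T_N$ contain at least $m/4$ polled vertices. Then $\P(E_0\setminus E_1)\le C/K_0+o(1)$. By the Cauchy--Schwarz inequality, we can fix $K_0$ so large that $\E[B_1X_2;E_0\cap E_1]\gtrsim M(N)$ for large $N$.

Let $E\subset E_0\cap E_1$ be the event that, in addition, the observer picks the side belonging to the subtree of $2$. On $E$ we have $\widetilde X=X_2$. Given $T_N$ and $S$ in $E_0\cap E_1$, the event $E$ has probability at least $1/(2K_0)$, and $\E[B_1X_2\mid T_N,S]\ge0$. Thus Lemma~\ref{lem:clip} applies with $\mu\gtrsim M(N)$ and $\nu\lesssim M(N)^2$. Hence $1-2\Rg$ stays bounded away from zero.

Now let $\sigma\le0$ and $\eps\to0$. Then $a=-1/d$ and $d\theta^2\le1$. We may view $T_N$ as an independent random subtree of a colored infinite tree, in which the root has $d$ or $d+1$ children and all other vertices have $d$. For fixed $j$, with probability tending to one no vertex of depth less than $j$ is polled. In that case the observation is a randomized function of the colors at depth $j$ of the infinite tree. For $d\theta^2\le1$, the optimal error given these colors tends to $\frac12$ as $j\to\infty$~\cite{BRZ}. So $\Rt\to\frac12$.
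\end{proof}

\subsection{Proving Lemma~\ref{lem:upper}}

Given $G$, the lengths of the suppressed paths are dependent. We reveal additional information, after which only the paths to individual respondents remain unknown and these are independent. To avoid revealing too much around vertices of large degree, we split the attachment weights into slots. This is a weighted version of the familiar encoding of recursive trees by increasing trees of bounded degree.

\begin{definition}[Slots]
A \emph{slot} has a weight and an \emph{owner}. Each arriving vertex $x$ \emph{fills} a free slot, chosen proportionally to weight, and becomes a child of its owner $p$. It then \emph{creates} new free slots as follows.
\begin{itemize}
\item If $a\ge0$, then $x$ creates a copy of the slot it filled, a slot of weight $a$ owned by $p$ (omitted if $a=0$), and a slot of weight $1$ owned by $x$. The root creates and owns one slot of weight $w$.
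\item If $a=-1/d$, then $x$ creates and owns $d$ slots of weight $1/d$. The root creates and owns $dw$ such slots.
\end{itemize}
For a slot $t$, let $U_t=U_x$ if some $x\le N$ fills $t$, and $U_t=\emptyset$ otherwise. Here $U_x$ consists of $x$ and of the sets $U_t$ for all slots $t$ created by $x$.
\end{definition}

The free slots owned by a vertex add up to its attachment weight, so this procedure generates $T_N$. Each vertex creates a bounded number of slots, and only finitely many weights occur. The set $U_t$ is a union of complete subtrees attached to the owner $o_t$ of $t$.

The free weight descending from $t$ depends only on how many vertices $t$ has received, and not on their placement. So the branching property extends to slots: given the sets $U_t$ for the slots created by a vertex, the structures inside them are independent. Moreover, $U_t\cup\{o_t\}$ spans a tree grown by our rule, with root weight equal to the weight of $t$.

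\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We explore the tree, starting at the root. When $x$ is explored, we reveal whether $x\in S$. For every slot $t$ created by $x$, we also reveal $U_t$ and $|U_t\cap S|$. If $|U_t\cap S|\ge2$, we go on to explore the vertex filling $t$. If $|U_t\cap S|=1$, we call $t$ \emph{single} and denote its polled vertex by $u_t$, without revealing which element of $U_t$ it is. Let $\mathcal H$ be everything that is revealed. It is independent of $B_1$.

A slot created by $x$ is owned by $x$ or by its parent. By induction, the explored vertices form a subtree that contains the root and the owners of all single slots. Every polled vertex is explored or equals some $u_t$. Add an edge $\{o_t,u_t\}$ to the explored tree for each single slot $t$. The resulting tree is determined by $\mathcal H$, and the poll has the same genealogy in it as in $T_N$.

Given $\mathcal H$, the structures inside the single slots are independent, and $u_t$ is uniform on $U_t$. Hence the colors on the new tree form a broadcasting process. Its parameter is $\theta$ on explored edges, and on $\{o_t,u_t\}$ it is
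\[
\theta_t=\E\big[\theta^{\operatorname{dist}(o_t,u_t)}\mid\mathcal H\big]\lesssim|U_t|^{\rho-1},
\]
by Lemma~\ref{lem:depth}. In particular $\theta_t^2\lesssim|U_t|^{-\kappa}$. Giving $\mathcal H$ to the observer, Lemma~\ref{lem:info} and Jensen's inequality yield
\begin{equation}\label{eq:split}
(1-2\Rg)^2\lesssim\E\Big[\sum_{x\in S\text{ explored}}\theta^{2|x|}+\sum_{t\text{ single}}\theta^{2|o_t|}|U_t|^{-\kappa}\Big].
\end{equation}

We now condition on all slots and vertices, and average over $S$. A vertex $x\ge2$ is explored exactly when $|U_x\cap S|\ge2$. It is therefore polled and explored with probability at most $\eps\min(1,\eps|U_x|)$.

A slot $t$ created by $x\ge2$ is single exactly when $|U_t\cap S|=1$ and $U_x\setminus U_t$ meets $S$. Since $\kappa\le1$, this has probability at most
\[
\min(1,\eps|U_t|)\min(1,\eps|U_x|)\le(\eps|U_t|)^\kappa\min(1,\eps|U_x|).
\]
The factor $|U_t|^\kappa$ cancels in~\eqref{eq:split}. For $x=1$ the same bounds hold without the factor $\min(1,\eps|U_x|)$. Using $|o_t|\ge|x|-1$, $\eps\le\eps^\kappa$ and the bounded number of slots per vertex, we obtain
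\[
(1-2\Rg)^2\lesssim\eps^\kappa\Big(1+\sum_{x=2}^N\E\big[\theta^{2|x|}\min(1,\eps|U_x|)\big]\Big).
\]
The share of the total weight that descends from the slots created by $x$ is a martingale, and it starts at $O(1/x)$. So the conditional mean of $|U_x|$, given the process up to time $x$, is $O(N/x)$. By concavity of the minimum and Lemma~\ref{lem:depth}, the last sum is at most a constant times
\[
\sum_{x\ge1}x^{\sigma-1}\min(1,m/x)\lesssim m^\sigma,
\]
where we used $0<\sigma<1$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:moments}}

Put $L=1/\eps$. Both moments satisfy a recursion whose coefficients change at subtree size $L$, the scale at which vertices start to be visible. We first solve this recursion up to constants.

\begin{lemma}\label{lem:recursion}
Fix $0<z_1\le z_0\le1$. Let $\psi\ge0$ and suppose that for all $n\ge1$,
\begin{equation}\label{eq:rec}
F(n)=\psi(n)+\sum_{k<n}e(n,k)\big(z_1+(z_0-z_1)(1-\eps)^{n-k}\big)F(k).
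\end{equation}
Set $\Phi(n)=n^{\lambda(z_1)}\min(n,L)^{\lambda(z_0)-\lambda(z_1)}$. Then, uniformly in $\psi$, $n$ and $\eps\in(0,1]$,
\[
F(n)\asymp\psi(n)+\Phi(n)\sum_{k<n}\frac{\psi(k)}{k\,\Phi(k)} .
\]
\end{lemma}

\begin{proof}
By linearity we may assume that $\psi$ is the indicator of a single point $k$. For $n>k$ define
\[
P(n)=\sum_{i=k}^{n-1}\frac{b\,h_iF(i)}i,\qquad r(n)=\frac1{P(n)}\sum_{i=k}^{n-1}\frac{b\,h_iF(i)}i(1-\eps)^{n-i},
\]
and $\zeta(n)=z_1+(z_0-z_1)r(n)\in[z_1,1]$. The recursion reads $h_nF(n)=\zeta(n)P(n)$. Hence $P(n+1)=(1+b\zeta(n)/n)P(n)$ with $P(k+1)=bh_k/k$, and
\begin{equation}\label{eq:green}
F(n)\asymp\frac{h_k}{k\,h_n}\exp\Big(b\sum_{k<j<n}\frac{\zeta(j)}j\Big).
\end{equation}

We claim that replacing $r(j)$ by the indicator of $\{j\le L\}$ changes this sum by $O(1)$. For $j\le L$ we have $1-r(j)\le\eps j$, so these $j$ contribute an error of at most $1$. For $j>K:=\max(k,\lfloor L\rfloor)$, use $h_iF(i)\le P(i)\le P(j)$ for $k<i<j$ to get
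\[
r(j)\le(1-\eps)^{j-K}+\sum_{K<i<j}\frac bi(1-\eps)^{j-i}.
\]
Thus $\sum_{j>K}r(j)/j\le L/K+bL\sum_{i>K}i^{-2}\le2(1+b)$, which proves the claim. Since $h_k/h_n\asymp(n/k)^{1-b}$, equation~\eqref{eq:green} becomes $F(n)\asymp\Phi(n)/(k\Phi(k))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $I$ indicate that the root is a voter, and put $p(n)=\E I$. For a child $y$ of the root, let $\chi_y=\theta$ if some vertex outside the subtree of $y$ is polled, and $\chi_y=1$ otherwise. When $X_y\ne0$, the first alternative holds exactly if the root is visible. So
\[
X=IB_1+\sum_y\chi_yX_y .
\]
Given the subtree sizes, $\chi_y$ is independent of $X_y$ and equals $1$ with probability $(1-\eps)^{n-n_y}$. By the branching property, $M$ satisfies~\eqref{eq:rec} with $(z_0,z_1)=(\theta,\theta^2)$ and $\psi=p$.

Next, expand $X^2$. If $X_y\ne0$, the root is a voter exactly if it is polled. If $X_yX_{y'}\ne0$ for some $y\neq y'$, then $\chi_y=\chi_{y'}=\theta$. Hence $Q$ satisfies~\eqref{eq:rec} with $(z_0,z_1)=(1,\theta^2)$ and
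\[
\psi(n)=p(n)+2\eps\theta^2\sum_{k<n}e(n,k)M(k)+\theta^4\,\E\sum_{y\ne y'}M(n_y)M(n_{y'}).
\]
The recursion for $M$ gives $\theta^2\sum_ke(n,k)M(k)\le M(n)$. We will see that $M$ is comparable to a nondecreasing function, so~\eqref{eq:pairs} gives
\begin{equation}\label{eq:source}
\psi(n)\lesssim p(n)+\eps M(n)+M(n)^2 .
\end{equation}
The functions $\Phi$ for the two recursions are
\[
\Phi_M(n)=\begin{cases}n^\rho,&n\le L,\\L^\rho(\eps n)^\sigma,&n\ge L,\end{cases}
\qquad
\Phi_Q(n)=\begin{cases}n,&n\le L,\\L(\eps n)^\sigma,&n\ge L.\end{cases}
\]

\emph{The case $q\le f$.} Here $p(n)=\eps$ and $\sum_k1/(k\Phi_M(k))\asymp1$. Lemma~\ref{lem:recursion} gives $M(n)\asymp\eps\Phi_M(n)$ for all $n$, as claimed. By~\eqref{eq:source}, $\psi(k)\lesssim\eps+M(k)^2$, and so
\[
\sum_{k\le L}\frac{\psi(k)}{k\Phi_Q(k)}\lesssim\sum_{k\le L}\big(\eps k^{-2}+\eps^2k^{2\rho-2}\big)\lesssim\eps .
\]
For $k>L$, the ratio $M(k)^2/\Phi_Q(k)$ grows like $k^\sigma$. Therefore
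\begin{equation}\label{eq:large}
\sum_{L<k<n}\frac{\psi(k)}{k\Phi_Q(k)}\lesssim\eps^2+\frac{M(n)^2}{\Phi_Q(n)} .
\end{equation}
We conclude that $Q(n)\lesssim(\eps n)^\sigma+M(n)^2$ for $n\ge L$. This is the claimed bound, since $\kappa=2-2\rho$.

\emph{The case $q>f$.} Now $p(1)=p(2)=0$, and for $n\ge3$,
\[
p(n)=\eps\,\P(\Bin(n-1,\eps)\ge2)\asymp\eps\min(1,\eps n)^2 .
\]
For $3\le n\le L$, Lemma~\ref{lem:recursion} gives $M(n)\asymp\eps^3n^2$. For $n\ge L$ we have $\sum_{k<n}p(k)/(k\Phi_M(k))\asymp\eps^{1+\rho}$, so $M(n)\asymp\eps(\eps n)^\sigma$. By~\eqref{eq:source}, $\psi(k)\lesssim\eps^3k^2$ for $k\le L$, and hence
\[
\sum_{k\le L}\frac{\psi(k)}{k\Phi_Q(k)}\lesssim\eps^2 .
\]
For $k>L$ we again have $\psi(k)\lesssim\eps+M(k)^2$, so~\eqref{eq:large} still holds. Thus $Q(n)\lesssim\eps(\eps n)^\sigma+M(n)^2$ for $n\ge L$. This is the claimed bound, since $\kappa=1$.

\emph{The last assertion.} Let $\eps n\to\infty$. In both cases $p(n)\le\eps=o(M(n))$. Splitting at $k=n/2$, and using $e(n,k)\lesssim1/n$ for $k>n/2$, gives
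\[
\sum_{k<n}e(n,k)(1-\eps)^{n-k}M(k)\lesssim\Big((1-\eps)^{n/2}+\frac1{\eps n}\Big)M(n)=o(M(n)).
\]
Hence $h_nM(n)\sim\theta^2P(n)$, where now $P(n)=\sum_{k<n}bh_kM(k)/k$. In particular $P(n+1)/P(n)=1+O(1/n)$. So $n'/n\to1$ implies $P(n')\sim P(n)$. As also $h_{n'}\sim h_n$, we get $M(n')\sim M(n)$.
\end{proof}

\section{Proving Theorem~\ref{thm:error}}\label{sec:error}

Above the critical size, every macroscopic subtree supplies a vote with bounded relative variance. We combine many such votes to estimate the color of the centroid.

In the infinite tree $\bigcup_nT_n$ every vertex a.s. has at least two children, and infinitely many if $a\ge0$. Set $\omega_1=1$. By Lemma~\ref{lem:sizes}, the vertices with $\omega_x>\frac12$ form a finite path starting at the root. Let $v^*$ be its last vertex. Then
\begin{equation}\label{eq:centroid}
\P(B_{v^*}\ne B_1)\le q\,\E|v^*|=q\sum_{x\ge2}\P(\omega_x>\tfrac12)\le 4q\sum_{x\ge2}\E\omega_x^2,
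\end{equation}
and the last sum is finite and independent of $q$. For v.s.i. trees, $\omega_x$ is Beta$(b,x-1)$ distributed. These densities add up to $b/s^2$ on $0<s<1$, so $\E|v^*|=b=1/(1+\alpha)$.

\begin{definition}
Fix an odd $K\ge3$, an integer $D\ge2$ with $D\theta^2>1$, and $\ell\ge1$. If $a<0$, we only allow $K=3$ and $D=2$. The estimator proceeds as follows.
\begin{enumerate}
\item It finds the vertex of $G$ each of whose branches contains less than half of $S$, and takes the $K$ branches with the most polled vertices.
\item In each branch it starts at the neighbor of this vertex and selects the $D$ children with the most polled vertices in their subtrees. It repeats this for $\ell$ generations, reaching $D^\ell$ \emph{end vertices} $v$.
\item The branch reports the sign of $\sum_vX_v/M(\lceil J_v/\eps\rceil)$, where $X_v$ and $J_v$ are computed in the rooted branch. The output is the majority of the $K$ reports.
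\end{enumerate}
Ties are broken at random, and an undefined report or output is replaced by a coin toss.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
By thinning we may assume $\eps\to0$. From Lemma~\ref{lem:sizes}, and in particular~\eqref{eq:tail},
\[
\sup_x|n_x/N-\omega_x|\to0\quad\text{and}\quad\sup_x|J_x/m-\omega_x|\to0\quad\text{in probability},
\]
where $n_x=J_x=0$ for $x>N$.

Consider the following ideal selection in $T_N$. Start at the deepest vertex with $n_x>N/2$, and take its $K-1$ children with the largest subtrees. Below each of them, select $\ell$ generations as in step 2, but according to the sizes $n_x$.

The $\omega_x$ are a.s. positive, different from $\frac12$, and distinct among siblings, and they tend to zero as $x\to\infty$. So with probability tending to one, the starting vertex is $v^*$, which is then the centroid of $T_N$ and the vertex found in step 1. Also with probability tending to one, all ideally selected vertices are visible, and the counts $J_x$ lead to the same choices as the sizes $n_x$. At most one branch at $v^*$ points towards the root. Hence the estimator uses these $K-1$ branches, with the same end vertices, and one further branch.

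Let $\mathcal G$ record the vertex sets of the subtrees of the children of the starting vertex, of its ancestors, and of the selected vertices that are not end vertices. This determines the ideal selection. Given $\mathcal G$, the subtrees of the end vertices are independent standard trees with independent polls. For one of the $K-1$ selected children $y$, set
\[
V_y=(D\theta)^{-\ell}\sum_{v\text{ end vertex below }y}\frac{X_v}{M(n_v)} .
\]
Fix $\delta>0$ and work on the event that all end vertices have $n_v\ge\delta N$. Its limiting probability tends to one as $\delta\to0$. For large $N$, Lemma~\ref{lem:moments} and~\eqref{eq:snr} give $Q(n_v)/M(n_v)^2\le C$ on this event, where $C$ does not depend on $K,D,\ell,\delta$.

We have $\E[B_yV_y\mid\mathcal G]=1$. To bound the variance, reveal the colors of the selected generations one at a time, and then the subtrees of the end vertices. Generation $i$ contributes $D^i(1-\theta^2)(D\theta)^{-2i}$, and the last step contributes at most $CD^\ell(D\theta)^{-2\ell}$. Thus
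\[
\operatorname{Var}(B_yV_y\mid\mathcal G)\le\eta:=\frac{1-\theta^2}{D\theta^2-1}+\frac{C}{(D\theta^2)^{\ell}} .
\]
By the last assertion of Lemma~\ref{lem:moments}, replacing $M(n_v)$ by $M(\lceil J_v/\eps\rceil)$ changes $V_y$ by a term that tends to zero in probability. Chebyshev's inequality for the event $\{B_yV_y\le\frac12\}$, followed by $\delta\to0$, shows that the report of this branch differs from $B_y$ with limiting probability at most $4\eta$.

The colors of the $K-1$ children are independent noisy copies of the color of the starting vertex. If fewer than $(K-1)/2$ of them are flipped and all are reported correctly, the remaining branch cannot change the majority. Therefore
\[
\limsup_{N\to\infty}\Rg\le\P(B_{v^*}\ne B_1)+4(K-1)\eta+\P\big(\Bin(K-1,q)\ge\tfrac{K-1}2\big).
\]
For $q\le\frac1{20}$, take $K=3$ and $D=2$, and let $\ell\to\infty$. The last two terms are then at most $52q+2q$. With~\eqref{eq:centroid} this proves the linear bound. For $q>\frac1{20}$ we simply use $\Rg\le\frac12\le10q$.

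If $\alpha\ge0$, take $\ell=1$ and let first $D\to\infty$ and then $K\to\infty$. The last two terms vanish for every $q<\frac12$, leaving $\P(B_{v^*}\ne B_1)$. For v.s.i. trees this is at most $q/(1+\alpha)$.
\end{proof}

\section{Proving Proposition~\ref{prop:compare}}\label{sec:compare}

\begin{proof}[Proof of part 1]
Here $\rho>\frac12$ and $q/f=2-2\rho$. Let $\Delta=\sum_{v\le N}B_v$. Lemma~\ref{lem:depth} gives $\E[B_1\Delta]\asymp N^\rho$. In a standard tree, $\E\Delta^2$ satisfies~\eqref{eq:rec} with $z_0=z_1=1$. By the expansion that led to~\eqref{eq:source}, its source term is $\psi(n)\lesssim n^{2\rho}$. Hence $\E\Delta^2\lesssim N^{2\rho}$. Since $w+a=1$ for s.e. trees, deleting the edge $\{1,2\}$ splits such a tree into two standard trees, given their sizes. So the bound holds in both models.

Apply Lemma~\ref{lem:clip} to $\sum_{u\in S}B_u$, with $E$ the whole space. Then $\mu\asymp\eps N^\rho$ and $\nu\lesssim\eps N+\eps^2N^{2\rho}$, so $1-2\Rc\gtrsim\min(1,m/N^{q/f})$.

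Conversely, let $\eps\le\frac12$. The total variation distance between $\Bin(n,\eps)$ and $\Bin(n+1,\eps)$ is $\eps$ times the largest atom of $\Bin(n,\eps)$, which is $O(\sqrt{\eps/(n+1)})$. Let $n_\pm$ count the vertices of color $\pm B_1$. Given $n_\pm$, changing $B_1$ exchanges two independent binomial counts with these parameters. Therefore
\[
1-2\Rc\lesssim\sqrt\eps\;\E\big|\sqrt{n_+}-\sqrt{n_-}\big|\le\sqrt{\eps/N}\;\E|\Delta|\lesssim(m/N^{q/f})^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2]
Lemmas~\ref{lem:info} and~\ref{lem:depth} give $(1-2\Rt)^2\lesssim\eps N^\sigma=m/N^{q(1-q)/f}$.

For the converse, use the vote $\sum_{u\in S}\theta^{|u|}B_u$ on a standard tree. Its two moments satisfy~\eqref{eq:rec} with $z_0=z_1=\theta^2$, with source terms $\eps$ and $O(\eps+M(n)^2)$ respectively. So $M(n)\asymp\eps n^\sigma$ and $Q(n)\lesssim M(n)+M(n)^2$. If $m=\delta N^{1-\sigma}$, then $Q(n)/M(n)^2$ is bounded for $N/3\le n\le N$. The argument in the proof of Theorem~\ref{thm:threshold}, with balanced edges of $T_N$ in place of those of $G$, now shows that $1-2\Rt$ stays bounded away from zero.
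\end{proof}

\end{document}
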